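# On Spurious Change-Points in Segmentation Based on Pairwise Distances

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ghoshal, Banerjee and Ghosh (2025) locate a change-point by maximising a divergence built from average pairwise distances. They prove consistency for one change and apply the method recursively for several. We show that their consistency results do not extend to two changes. For every $K\ge2$, we construct Gaussian sequences with $K$ change-points on which the recursive method either misses a change or reports at least $K-1$ spurious ones. This happens with probability at least $1-1/(nd)$ for every sufficiently large sample size $n$ and every dimension $d$, for the $\ell_2$, $\ell_1$ and exponential distances, and under any stopping rule. The count is sharp: the noise-free algorithm never makes more than $K-1$ spurious cuts. For these distances, we also determine which weighted norms of the two distance contrasts always peak at a true change-point. Finally, we show that deleting the negative parts of the contrasts makes thresholded binary segmentation consistent. This last result assumes a sub-Gaussian distance of negative type and a fixed number of sufficiently strong changes of comparable size.

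## 1 Introduction

A sequence of independent observations may change its distribution several times. A common way to find the changes is to maximise a two-sample statistic over all split points, cut the sequence at the maximiser, and repeat on the two pieces. This needs a property that single change-point theory does not supply. When several changes are present, both samples may be mixtures, and the noise-free scan must still peak at a true change-point.

For the CUSUM statistic, this property goes back to Vostrikova (1981) and Venkatraman (1992). It underlies wild binary segmentation (Fryzlewicz, 2014) and the theory for functional data (Rice and Zhang, 2022). Matteson and James (2014, Section 3.2) give the corresponding result for the energy distance. The property is known to fail for changes in slope (Baranowski et al., 2019) and for some regression designs (Li, 2026, Appendix C).

The energy distance responds weakly to scale changes in high dimension. Scans that combine a location term with a scale term were studied by Chu and Chen (2019), Dubey and Müller (2020) and Nie and Nicolae (2021). Ghoshal, Banerjee and Ghosh (2025), referred to as GBG, use the statistic of Biswas and Ghosh (2014),
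$$\mathcal D_n=(T_{12}-T_{11})^2+(T_{12}-T_{22})^2 .$$
Here $T_{11}$ and $T_{22}$ are the average distances within the two samples, and $T_{12}$ is the average distance between them. For a single change, GBG establish consistency as $n\to\infty$, as $d\to\infty$, and as both grow. Their Section 5 gives a hierarchical version for multiple changes, supported by simulations. The next example shows what can go wrong with it.

**Example 1.** Let $n=50$. Draw observations 1–35 from $\mathcal N(\mathbf 0_d,\mathbf I_d)$, observations 36–45 from $\mathcal N(0.4\,\mathbf 1_d,\mathbf I_d)$, and observations 46–50 from $\mathcal N(-0.3\,\mathbf 1_d,1.21\,\mathbf I_d)$, all independently.

Use the distance $d^{-1/2}\|\mathbf x-\mathbf y\|$. As $d\to\infty$, its square tends to $2$, $2$ and $2.42$ within the three groups. It tends to $2.16$, $2.30$ and $2.70$ between groups $(1,2)$, $(1,3)$ and $(2,3)$. Substituting these limits gives Table 1.

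| $t$ | **35** | 36 | 37 | 38 | 39 | 40 | 41 | 42 | 43 | 44 | **45** |
|---|---|---|---|---|---|---|---|---|---|---|---|
| GBG | 16.16 | 16.10 | 16.24 | 16.52 | 16.85 | 17.11 | 17.13 | 16.64 | 15.34 | 13.04 | 11.17 |
| Modified | 10.62 | 9.71 | 9.02 | 8.52 | 8.19 | 8.05 | 8.08 | 8.33 | 8.83 | 9.68 | 11.06 |

*Table 1: Limits of $10^4\,t(n-t)n^{-2}\mathcal D_n$ in Example 1, and of the modification in Section 4.1.*

The GBG scan peaks well inside a homogeneous segment. GBG also optimise over the right end of the second sample, but this does not raise the values at $t=35$ or $t=45$. Their first potential change-point is therefore wrong with probability tending to one. The reason is that mixing the last two groups inflates $T_{22}$. Once $T_{22}$ exceeds $T_{12}$, the statistic rewards this inflation.

This article determines the exact extent of the problem. Section 2 describes the algorithms. Section 3 shows that the worst-case number of spurious cuts is $K-1$. Section 4 characterises the norms and weights that avoid spurious peaks, applies the result to the Fréchet scan, and gives a consistent modification. Section 5 discusses the scope of the results. The proofs are in the Appendix.

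## 2 The hierarchical method and its population version

Fix $0=\theta_0<\theta_1<\dots<\theta_{K+1}=1$ with $K\ge1$, and put $\tau_j=\lfloor n\theta_j\rfloor$. Let $\mathbf Z_1,\dots,\mathbf Z_n\in\mathbb R^d$ be independent, with $\mathbf Z_i\sim F_j$ for $\tau_j<i\le\tau_{j+1}$. The three *GBG distances* $\varphi(\mathbf x,\mathbf y)$ are
$$d^{-1/2}\|\mathbf x-\mathbf y\|,\qquad \frac1d\sum_{q=1}^d|x^{(q)}-y^{(q)}|,\qquad \frac1d\sum_{q=1}^d\big(1-e^{-|x^{(q)}-y^{(q)}|}\big).$$

Consider two adjacent blocks $(r,t]$ and $(t,s]$, each with at least $k_0\ge2$ observations. Compute $T_{11},T_{12},T_{22}$ as averages of $\varphi$ over pairs of distinct observations, and put
$$\widehat\omega(r,t,s)=(T_{12}-T_{11},\,T_{12}-T_{22}),\qquad 
\widehat J(r,t,s)=\frac{(t-r)(s-t)}{n(s-r)}\,\|\widehat\omega(r,t,s)\|^2 .$$
We call $(r,s]$ the window. On a current interval $(r_0,s_0]$, the potential change-point is the maximising $t$ under one of two rules.

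**(P)** Fix $r=r_0$ and maximise $n\widehat J(r,t,s)/(s-r)$ over $t<s\le s_0$. This is the rule of GBG.

**(W)** Take any family of windows in $(r_0,s_0]$ that includes $(r_0,s_0]$ itself. Maximise $\widehat J$ over these windows and over $t$.

Rule (W) covers ordinary binary segmentation, the search used by Matteson and James (2014), and wild binary segmentation with the current interval included. It also covers exhaustive search over all windows.

A stopping rule, such as a permutation test, accepts or rejects the potential change-point. After an acceptance, the interval is cut and both pieces are searched. We write $\widehat K$ for the number of cuts.

To remove the noise, let $\eta_{jk}=\mathbb E\varphi(\mathbf X,\mathbf Y)$ for independent $\mathbf X\sim F_j$ and $\mathbf Y\sim F_k$. These expectations are assumed finite. For probability vectors $p,q$, write $\eta(p,q)=p^\top\eta q$ and
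$$\omega(p,q)=\big(\eta(p,q)-\eta(p,p),\ \eta(p,q)-\eta(q,q)\big).$$
With $\mathbf e_j$ the unit vectors, the size of the $j$-th change is $\kappa_j=\|\omega(\mathbf e_{j-1},\mathbf e_j)\|$.

For $0\le a<u<b\le1$, let $p$ and $q$ be the proportions of the segments in $(a,u]$ and $(u,b]$. Define
$$\omega(a,u,b)=\omega(p,q),\qquad J(a,u,b)=\frac{(u-a)(b-u)}{b-a}\,\|\omega(a,u,b)\|^2 .$$
The function $J$ extends continuously by zero to $u=a$ and $u=b$. The *population algorithm* uses $J$ in place of $\widehat J$, with no minimum block size and with closed families of windows. It stops on an interval when the maximum there is zero. Ties are broken arbitrarily.

Some results use the following assumption, which holds for every bounded distance.

**(SG)** There is a $\sigma$ such that, for all $i\ne j$ and all real $x$,
$$\mathbb E\exp\big[x\{\varphi(\mathbf Z_i,\mathbf Z_j)-\mathbb E\varphi(\mathbf Z_i,\mathbf Z_j)\}\big]\le e^{x^2\sigma^2/2}.$$

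## 3 Behaviour of the method under multiple changes

### 3.1 How many spurious cuts can there be?

The single change-point calculation of GBG shows that a scan cannot peak inside the first or last segment of its window. This bounds the number of errors for any distance.

**Theorem 1.** *Suppose that $\varphi$ is symmetric and $\kappa_j>0$ for $j=1,\dots,K$.*

*(a) Under (P) or (W), the population algorithm cuts at every $\theta_j$ and at no more than $K-1$ other points.*

*(b) Suppose also that the $F_j$ are fixed and (SG) holds. Use (W) with $k_0=2$, accepting a cut only if $\widehat J>\zeta$ for a fixed $\zeta>0$. Then $\mathbb P(\widehat K\le 2K-1)\to1$ as $n\to\infty$.*

### 3.2 Gaussian sequences that attain the bound

To attain the bound, each wrong cut must leave a shorter sequence that provokes another one. We arrange this by a self-similar construction.

**Example 2.** Let $K\ge2$, $0<\rho<1/2$ and $\varepsilon>0$. Measure time backwards from the end of the sequence, on a scale of total length $L$. Put $g_0=x_0=0$ and
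$$g_{i+1}=g_i+3\rho^i,\qquad x_{i+1}=g_i+\rho^i\qquad(0\le i\le K-1).$$
Define
$$\mu(x)=2(-1/2)^i\ \text{ on }(x_i,x_{i+1}),\quad 0\le i\le K-1,\qquad \mu(x)=0\ \text{ for }x>x_K .$$
For $L>x_K$, the change-points are $\theta_j=1-x_{K+1-j}/L$. A segment on which $\mu$ takes the value $m$ has distribution
$$\mathcal N\big(\sqrt\varepsilon\,m\mathbf 1_d,\ (1+2\varepsilon m^2)\mathbf I_d\big).$$

The coordinates are independent, and every change affects the mean and variance of every coordinate. Each change on its own is thus of the simplest kind treated by GBG. Nevertheless, the algorithm is drawn to the points $g_1,\dots,g_{K-1}$, one inside each interior segment.

**Theorem 2.** *For every $K\ge2$ there are $\rho,L,\gamma,\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there is an $n_0$ such that the statements below hold in Example 2, for every $d\ge1$, each GBG distance, and either rule.*

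*(a) The population algorithm makes exactly $2K-1$ cuts.*

*(b) Let $n\ge n_0$ and $2\le k_0\le\gamma n$. Call a point spurious if it is more than $\gamma n$ away from each of $\tau_1,\dots,\tau_K$. With probability at least $1-1/(nd)$:*

- *the first potential change-point is spurious;*
- *under every stopping rule, either no cut lies within $\gamma n$ of $\tau_1$, or at least $K-1$ cuts are spurious.*

Since $n_0$ does not depend on $d$, part (b) gives inconsistency in all three regimes studied by GBG. For fixed $n\ge n_0$ and $d\to\infty$, the failure occurs even though the individual distances become noise-free. Neither recalibrating the test nor searching all windows removes it.

## 4 Methods based on other norms and weights

GBG obtain their divergence by replacing the energy distance $\omega_1+\omega_2$ with the squared Euclidean length of $\omega$. It is natural to ask whether another norm, or another weight, would avoid spurious peaks.

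A distance is of *negative type* if $\sum_{j,k}c_jc_k\eta_{jk}\le0$ for all choices of the distributions and all $c_j$ with $\sum_jc_j=0$. The GBG distances have this property (Schoenberg, 1938). It forces $\omega$ into the half-plane $\mathbb H=\{\omega_1+\omega_2\ge0\}$. It also gives the following representation, in which $B$ is a population analogue of the difference statistic of Chu and Chen (2019).

**Lemma 1.** *If $\varphi$ is of negative type, there are a vector-valued function $A$ and a real function $B$ such that*
$$\Omega(u):=u(1-u)\,\omega(0,u,1)=\Big(\frac{2\|A(u)\|^2}{u}-B(u),\ \frac{2\|A(u)\|^2}{1-u}+B(u)\Big).\tag{4.1}$$
*Both functions are continuous, are affine on each $[\theta_j,\theta_{j+1}]$, and vanish at $0$ and $1$. In particular, both coordinates of $\Omega$ are convex on each segment.*

This convexity can be lost by taking the absolute value of a negative coordinate. We now show that any such lack of monotonicity produces a spurious peak.

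Let $N:\mathbb R^2\to[0,\infty)$ be convex, positively homogeneous of degree one, and positive on $\mathbb H\setminus\{0\}$. Every norm qualifies. Let $w$ be positive and continuous on $(0,1)$, and consider the scan
$$S(u)=w(u)\,N\big(\omega(0,u,1)\big).$$
Let $R(w,N)\in[1,\infty]$ be the least constant such that
$$\sup_{0<u<1}S(u)\le R(w,N)\max_{1\le j\le K}S(\theta_j)$$
for all $K$, all change-points and all distributions. Thus $R(w,N)=1$ means that the maximum is always attained at a true change-point. With $\le$ understood coordinatewise, put
$$R(N)=\sup\big\{N(x)/N(y):\ x,y\in\mathbb H\setminus\{0\},\ x\le y\big\}.$$

**Theorem 3.** *Fix $d\ge1$ and a GBG distance, and let $\lambda(u)=u(1-u)/w(u)$.*

*(a) We have $R(w,N)\ge R(N)$, with equality when $\lambda$ is concave.*

*(b) We have $R(w,N)=1$ if and only if $\lambda$ is concave and $N$ is coordinatewise nondecreasing on $\mathbb H$.*

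*The lower bounds use only Gaussian sequences with at most two change-points.*

For the Euclidean norm, $\inf_{y\ge x}\|y\|=\|x^+\|$, where $x^+$ is the vector of positive parts. On $\mathbb H$,
$$\|x^+\|^2\le\|x\|^2\le2\|x^+\|^2,\tag{4.2}$$
with equality on the right at $(1,-1)$. Hence $R(N)=\sqrt2$. The GBG scan is $S^2$ with $w(u)=\sqrt{u(1-u)}$. Its peak is therefore at most twice its largest value at a change-point, and the factor $2$ is sharp. No positive continuous weight lowers this factor.

The construction also applies to the Fréchet scan of Dubey and Müller (2020, equation (2.5)). For real data, its population version is proportional to $S^2$ with the same $w$, with $\varphi(x,y)=(x-y)^2$, and with
$$N(\omega)^2=\tfrac14(\omega_1-\omega_2)^2+(\omega_1+\omega_2)^2 .$$
Here $N(1,-1)^2=1$, whereas $N(1,-3/5)^2=4/5$. With two changes between uniform distributions, this scan can therefore exceed its values at both change-points by any factor below $5/4$. See the remark after the proof of Theorem 3.

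### 4.1 A consistent modification

Theorem 3 suggests the statistic
$$\mathcal D_n^+=\{(T_{12}-T_{11})^+\}^2+\{(T_{12}-T_{22})^+\}^2 .$$
By (4.2), its population value is at least half that of $\mathcal D_n$, so it retains the sensitivity to scale. Write $\widehat J_+$ and $J_+$ for the resulting criteria. Put $\kappa=\min_j\kappa_j$ and $\Gamma=\max_{j,k}\eta_{jk}-\min_{j,k}\eta_{jk}$.

**Theorem 4.** *Let $\varphi$ be of negative type, and let $\kappa>0$.*

*(a) Under (P) or (W), the population algorithm based on $J_+$ cuts exactly at $\theta_1,\dots,\theta_K$.*

*(b) Keep $K$ and the $\theta_j$ fixed as $n\to\infty$, and allow $d$ and the $F_j$ to depend on $n$. Assume (SG), $\Gamma=O(\kappa)$, and*
$$e_n:=\frac{\sigma}{\kappa}\sqrt{\frac{\log n}{n}}+\frac1{\sqrt n}\longrightarrow0 .$$
*Use (W) with $k_0=2$, accepting a cut if and only if $\widehat J_+>\zeta_n$, where $\kappa^2e_n\ll\zeta_n\ll\kappa^2$. Then there is a constant $C$ such that, for all large $n$, with probability at least $1-1/n$, we have $\widehat K=K$ and the ordered cuts satisfy $\max_j|\widehat\tau_j-\tau_j|\le Cne_n$.*

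## 5 Concluding remarks

The theorems of GBG and of Dubey and Müller concern a single change, and our examples do not contradict them. They show that this restriction is essential. For the GBG scan, $K$ changes can produce $2K-1$ cuts, and a spurious peak can be nearly twice as high as every true one. Both bounds are exact for the population scan.

Theorem 2 is a worst-case statement. Its segment lengths and jump sizes vary geometrically, and we have not optimised $\gamma$ or $n_0$. Example 1 shows that the effect already occurs with moderate parameters. The worst case for equally spaced changes remains open. Our lower bound does not cover procedures that first isolate a single change, such as the narrowest-over-threshold method of Baranowski et al. (2019).

## 6 Appendix

### 6.1 Appendix A: Auxiliary lemmas

For real numbers $m_j$ and $v_j$, define the *quadratic model*
$$\eta^0_{jk}=(m_j-m_k)^2+v_j+v_k .$$
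A superscript $0$ marks quantities computed from $\eta^0$. Put $m_p=\sum_jp_jm_j$ and $v_p=\sum_jp_j(v_j+m_j^2)-m_p^2$. Then $\eta^0(p,q)=(m_p-m_q)^2+v_p+v_q$, so
$$\|\omega^0(p,q)\|^2=2\{(m_p-m_q)^4+(v_p-v_q)^2\}.\tag{6.1}$$

**Lemma A.1.** *Fix the $m_j$ and $v_j$, and let $F_j=\mathcal N(\sqrt\varepsilon\,m_j\mathbf 1_d,(1+\varepsilon v_j)\mathbf I_d)$. For each GBG distance there are constants $b_d,c_d$ with $\inf_dc_d>0$ such that, uniformly in $d$ as $\varepsilon\to0$,*
$$\eta_{jk}=b_d+c_d\,\varepsilon\{\eta^0_{jk}+O(\varepsilon)\}.$$
*For small $\varepsilon$, (SG) holds with $\sigma=2/\sqrt d$.*

*Proof.* Let $h_d(m,v)$ be the expected distance when $\mathbf X-\mathbf Y\sim\mathcal N(m\mathbf 1_d,(2+v)\mathbf I_d)$. It suffices to show that, uniformly in $d$,
$$h_d(m,v)=b_d+c_d(m^2+v)+O(m^4+v^2).\tag{6.2}$$

For the last two distances, $h_d(m,v)=\mathbb E\psi(|m+\sqrt{2+v}\,G|)$, where $G$ is standard normal and $\psi(t)=t$ or $1-e^{-t}$. This function is free of $d$, smooth near the origin and even in $m$. It satisfies $\partial_vh_d=\frac12\partial_m^2h_d$, and $\partial_vh_d(0,0)>0$. Taylor's theorem gives (6.2).

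For the Euclidean distance, let $a_k=\mathbb E\sqrt{\chi_k^2}$. The Poisson representation of the noncentral chi-square law gives
$$h_d(m,v)=\sqrt{2+v}\;\ell_d\Big(\frac{m^2}{2+v}\Big),\qquad \ell_d(z)=d^{-1/2}\,\mathbb E\,a_{d+2U},\quad U\sim\text{Poisson}(dz/2).$$
Since $a_{k+2}=a_k(k+1)/k$, the first and second differences of $a_k$ in steps of two are $a_k/k$ and $-a_k/\{k(k+2)\}$. Differentiating in the Poisson mean and using $a_k\le\sqrt k$, we get $\ell_d'(0)=\ell_d(0)/2$ and $|\ell_d''|\le1/4$. Also, $\sqrt{2/\pi}\le\ell_d(0)\le1$, the lower bound coming from $\|\mathbf x\|\ge d^{-1/2}\|\mathbf x\|_1$. This proves (6.2) with $c_d=\ell_d(0)/(2\sqrt2)$.

Finally, each distance is a $d^{-1/2}$-Lipschitz function of $\mathbf X-\mathbf Y$, whose coordinate variance is at most $4$ for small $\varepsilon$. A $\sigma$-Lipschitz function of a standard Gaussian vector satisfies the bound in (SG) (Boucheron et al., 2013, Theorem 5.5). ∎

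**Lemma A.2.** *Assume (SG), and let $x>0$. With probability at least $1-n^3e^{-x^2/2}$, all triples with $t-r\ge2$ and $s-t\ge2$ satisfy*
$$\big|\widehat J(r,t,s)^{1/2}-J(r/n,t/n,s/n)^{1/2}\big|\le C_K(x\sigma+\Gamma)/\sqrt n ,$$
*where $C_K$ depends only on $K$. The same holds for $\widehat J_+$ and $J_+$.*

*Proof.* Let $k=\min(t-r,s-t)$. Following Hoeffding (1963), write each of the three statistics $T$ as an average, over matchings, of means of at least $\lfloor k/2\rfloor\ge k/3$ independent distances. By Jensen's inequality, $T-\mathbb ET$ is sub-Gaussian with parameter $\sigma\sqrt{3/k}$. There are at most $n^3/6$ triples. A union bound therefore gives $|T-\mathbb ET|\le x\sigma\sqrt{3/k}$ for all of them, with the stated probability.

Rounding the change-points and omitting diagonal pairs alter each population average by $O(K\Gamma/k)$. The weight in $\widehat J$ is at most $k/n$, and both $\|\omega\|$ and $\|\omega^+\|$ are 1-Lipschitz. The result follows. ∎

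The next lemma is the single change-point calculation of GBG, applied to a mixture.

**Lemma A.3.** *Let $\eta$ be any symmetric matrix, and let $\theta$ be the last change-point in $(a,b)$. For $\theta<u<b$ and $\alpha=(\theta-a)/(u-a)$,*
$$J(a,u,b)\le\alpha(2-\alpha)\,\frac{b-u}{b-\theta}\,J(a,\theta,b).$$
*The mirror-image inequality holds before the first change-point in $(a,b)$.*

*Proof.* Moving the split from $\theta$ to $u$ leaves $q$ unchanged and replaces $p$ by $\alpha p+(1-\alpha)q$. Hence $(\omega_1,\omega_2)$ becomes $\alpha\big(\alpha\omega_1-(1-\alpha)\omega_2,\ \omega_2\big)$. By convexity, its squared norm is at most
$$\alpha^2\{\alpha\omega_1^2+(2-\alpha)\omega_2^2\}\le\alpha^2(2-\alpha)\|\omega\|^2 .$$
The weight is multiplied by $\alpha^{-1}(b-u)/(b-\theta)$. ∎

We now prove the main step of the construction. Call a step function $\mu$ on $(0,\infty)$ a *$\rho$-profile* if

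- $\mu=2$ on $(0,1)$ and $\mu=-1$ on $(1,3+\rho)$;
- $|\mu|\le1/2$ beyond $3+\rho$, and $\mu=0$ beyond $3+6\rho$.

For an interval $I$, let $m_I$ be the average of $\mu$ on $I$, and let $v_I=3|I|^{-1}\int_I\mu^2-m_I^2$. With $Q=(y,x)$ and $P=(x,z)$, define
$$f(y,x,z)=\frac{(x-y)(z-x)}{z-y}\,\big\{(m_Q-m_P)^4+(v_Q-v_P)^2\big\}.\tag{6.3}$$
By (6.1), this is half the criterion of the quadratic model with $v_j=2m_j^2$, in unnormalised time.

Since $\mu$ is bounded and compactly supported, $f$ extends continuously to the compact set $0\le y\le x\le z\le\infty$. At $z=\infty$, the weight is $x-y$ and $m_P=v_P=0$. If $y=x$ or $x=z$, then $f=0$.

**Lemma A.4.** *There is a $\rho\in(0,1/2)$ such that, for every $\rho$-profile, $f$ has the unique maximiser $(0,3,\infty)$. The maximum is $108$.*

*Proof. Step 1: the case $\rho=0$.* We have $f(0,3,\infty)=108$. By Lemma A.3, a maximising $x$ lies between the first and last jumps of $\mu$ in $(y,z)$, inclusive. This also holds for $z=\infty$, because the factors in that lemma remain below one in the limit.

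If $y\ge1$, then $x=3$ and $f\le2(1+4)=10$. If $z\le3$, then $x=1$ and $f\le\frac23(81+36)=78$. So we may assume $y<1\le x\le3<z$.

Put $\xi=m_Q\in(-1,2]$ and $\pi=-m_P=(3-x)/(z-x)\in[0,1)$. Since $\mu^2=\mu+2$ on $(0,3)$, the expression in braces in (6.3) is
$$G(\xi,\pi)=(\xi+\pi)^4+(6+3\xi-\xi^2-3\pi+\pi^2)^2 .$$
The term inside the second square is convex and decreasing in $\pi\in[0,1]$, and at $\pi=1$ it equals $(\xi+1)(4-\xi)\ge0$. Thus $G$ is convex in $\pi$.

We claim that $G(\xi,1)\le\frac32G(\xi,0)$. For $|\xi|\le1$, we have $6+3\xi-\xi^2\ge4(\xi+1)$, and so
$$G(\xi,1)-G(\xi,0)\le(\xi+1)^4\le4(\xi+1)^2\le G(\xi,0)/4 .$$
For $1\le\xi\le2$, we have $3\xi-\xi^2\ge2$, and so
$$G(\xi,1)=(\xi+1)^2\{17-2(3\xi-\xi^2)\}\le13(\xi+1)^2,\qquad \tfrac32G(\xi,0)\ge\tfrac32\xi^4+96 .$$
The function $13(\xi+1)^2-\frac32\xi^4$ increases on $[1,2]$ and equals $93$ at $\xi=2$. This proves the claim. By convexity,
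$$G(\xi,\pi)\le(1+\pi/2)\,G(\xi,0).$$

The parts of $Q$ in $(0,1)$ and $(1,3)$ make up the fractions $(\xi+1)/3$ and $(2-\xi)/3$ of $Q$. Therefore
$$x-y\le\ell:=\min\Big\{\frac3{\xi+1},\ \frac6{2-\xi}\Big\},\qquad \ell\ge1 .$$
Also, $1/(z-x)\ge\pi/2$. The weight in (6.3) is thus at most $\ell/(1+\ell\pi/2)$, and
$$f\le\frac{1+\pi/2}{1+\ell\pi/2}\,\ell\,G(\xi,0)\le\ell\,G(\xi,0).\tag{6.4}$$
Now $G(\xi,0)=36+36\xi-3\xi^2-6\xi^3+2\xi^4$, which gives
$$108-\frac{3G(\xi,0)}{\xi+1}=\frac{3\xi^2(3+6\xi-2\xi^2)}{\xi+1},\tag{6.5}$$
$$108-\frac{6G(\xi,0)}{2-\xi}=\frac{6(-54\xi+3\xi^2+6\xi^3-2\xi^4)}{2-\xi}.$$
The first expression is positive for $0<\xi\le2$, and the second is positive for $-1<\xi<0$. So $f\le108$, and equality requires $\xi=0$. In that case $\ell=3$, so (6.4) forces $\pi=0$ and a weight of $3$. Hence $(y,x,z)=(0,3,\infty)$.

*Step 2: the maximising window for small $\rho$.* Passing from the $0$-profile to a $\rho$-profile changes the averages of $\mu$ and $\mu^2$ over an interval of length $k$ by at most $\min(1,6\rho/k)$. The weight in (6.3) is at most the shorter block length. Hence $\sqrt f$ changes by $O(\sqrt\rho)$, uniformly over triples and profiles.

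Put $\nu=1/(z-x)$. By Step 1 and compactness, for any $\delta>0$ and all sufficiently small $\rho<\delta$, every maximiser lies in the box
$$y\le\delta,\qquad |x-3|\le\delta,\qquad \nu\le\delta .$$
For small $\delta$, $f$ is given on this box by one smooth function of $y,\nu,x$ and the four integrals
$$\int_0^x\mu,\qquad \int_0^x\mu^2,\qquad \int_x^\infty\mu,\qquad \int_x^\infty\mu^2 .$$
These integrals are within $7\delta$ of $(0,6,0,0)$. At that limiting point, with $x=3$, the function equals
$$\frac{9(6-4y)^2}{3-y}+O(y^2)\quad\text{when }\nu=0,\qquad\quad \frac{108}{1+3\nu}\quad\text{when }y=0 .$$
Its derivatives in $y$ and $\nu$ at $y=\nu=0$ are $-108$ and $-324$. For small $\delta$, both derivatives are negative throughout the box. Every maximiser therefore has $y=0$ and $z=\infty$.

*Step 3: the maximising split.* For $3-\delta\le x\le3+\rho$, we have $f(0,x,\infty)=3G(\xi,0)/(\xi+1)$ with $\xi=(3-x)/x$. By (6.5), for small $\delta$ this is below $108$ unless $x=3$.

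For $3+\rho<x\le3+\delta$, apply the chain rule to the smooth function of Step 2. Away from the jumps of $\mu$,
$$\frac{d}{dx}f(0,x,\infty)=36\mu(x)^2-36+O(\delta)\le-27+O(\delta)<0 .$$
So $x=3$ is the only maximiser. ∎

### 6.2 Appendix B: Proofs of the main results

**Proof of Theorem 1.** (a) We first show that the algorithm cannot stop on an interval $(a,b)$ that contains a change-point. Suppose that $\omega(a,u,b)=0$ for all $u$. Then $\eta(p,p)=\eta(p,q)=\eta(q,q)$. Their common value is the average of $\eta$ over the whole interval, so it does not depend on $u$.

Let $\theta_j$ be the first change-point in $(a,b)$. For $u$ just beyond $\theta_j$, we have $p=\alpha\mathbf e_{j-1}+(1-\alpha)\mathbf e_j$, with $\alpha$ ranging over an interval. The polynomial $\alpha\mapsto\eta(p,p)$ is therefore constant. This gives $\eta_{j-1,j-1}=\eta_{j-1,j}=\eta_{jj}$, contradicting $\kappa_j>0$.

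Next, every cut $u$ is a positive maximum of $J(a,\cdot,b)$ on an open window $(a,b)$ containing no earlier cut. By Lemma A.3, either $u$ is a change-point, or $\theta_j<u<\theta_{j+1}$ for two change-points that both lie in $(a,b)$. In the second case, the window covers the whole segment, so that segment contains no earlier cut. There is thus at most one cut inside each of the $K-1$ interior segments, and none inside the two outer segments. The algorithm terminates, and by the first paragraph it has then cut at every change-point.

(b) By Lemma A.2, there are events of probability at least $1-1/n$ on which $\widehat J-J\to0$ uniformly. Suppose that infinitely many of them contain an outcome with at least $2K$ cuts. Pass to a subsequence along which the rescaled triples of the first $2K$ cuts converge. In each limiting triple, $u$ maximises $J(a,\cdot,b)$, the maximum is at least $\zeta$, and $(a,b)$ contains no earlier cut. The count in (a) used only these properties, so it gives a contradiction. ∎

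**Proof of Theorem 2.** Take $\rho$ from Lemma A.4. Let $\mu$ be as in Example 2, define $f$ by (6.3), and put $\Phi=\sqrt f$.

*Step 1: successive maximisers.* For $0\le i\le K-2$, the function $x\mapsto(-2)^i\mu(g_i+\rho^ix)$ is a $\rho$-profile. This rescaling multiplies $f$ by a positive constant. By Lemma A.4, $\Phi\le\sqrt{108}$, and the unique maximiser of $\Phi$ on $\{y\ge g_i\}$ is $(g_i,g_{i+1},\infty)$.

Each of $g_1,\dots,g_{K-1}$ is at least $\rho^{K-1}$ away from every jump of $\mu$. Put $\beta_{K-1}=\rho^{K-1}/2$. By continuity and compactness, we can choose successively $\beta_{K-1}>\beta_{K-2}>\dots>\beta_0>0$ such that
$$\left.\begin{aligned}&|g-g_i|\le\beta_i,\quad y\ge g,\\ &\Phi(y,x,z)\ge\Phi(g,g_{i+1},\infty)-\beta_i\end{aligned}\right\}\ \Longrightarrow\ |x-g_{i+1}|\le\beta_{i+1}.\tag{6.6}$$

*Step 2: choice of the constants.* Take $L>x_K+2$ so large that
$$|\Phi(y,x,z)-\Phi(y,x,\infty)|\le\beta_0/6\qquad(y\le x\le x_K,\ z\ge L-1),\tag{6.7}$$
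$$\sqrt{108}\,\Big\{\Big(1-\frac{x_K+1}{L}\Big)^{-1/2}-1\Big\}\le\beta_0/6 .\tag{6.8}$$
Put $\gamma=\rho^{K-1}/(4L)$. Identify a sample triple $(r,t,s)$ with $(y,x,z)=L(1-s/n,\,1-t/n,\,1-r/n)$. By (6.1), $J^0=2f/L$.

Apply Lemma A.1, and then Lemma A.2 with its parameter equal to $\sqrt{8\log(nd)}$. With probability at least $1-1/(nd)$, all triples satisfy
$$\bigg|\frac{(L\widehat J/2)^{1/2}}{c_d\,\varepsilon}-\Phi\bigg|\le C\bigg(\varepsilon+\frac1\varepsilon\sqrt{\frac{\log(nd)}{nd}}+\frac1{\sqrt n}\bigg),\tag{6.9}$$
where $C$ does not depend on $n$, $d$ or $\varepsilon$. Choose $\varepsilon_0$, and then $n_0=n_0(\varepsilon)$, so that the right side is at most $\beta_0/(6\sqrt{KL})$. This can be done uniformly in $d$, since $\log(nd)/(nd)\le(\log n)/n$ for $n\ge3$. We work on this event.

Under (W), let $\widehat\Phi$ be the normalised statistic in (6.9). Under (P), multiply it by $\{n/(s-r)\}^{1/2}$. In both cases the algorithm maximises $\widehat\Phi$. Call a candidate *short* if rule (P) is used and $s-r<n/(KL)$.

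Suppose that the current interval has left end $r_0\le n/L$. Then every candidate that is not short satisfies
$$|\widehat\Phi-\Phi|\le\beta_0/3 .\tag{6.10}$$
This is immediate under (W). Under (P), the extra factor is at most $\sqrt{KL}$, so the error from (6.9) is at most $\beta_0/6$. Moreover, $\Phi=0$ unless $y<x_K$. In that case $(s-r)/n\ge1-(x_K+1)/L$, and (6.8) bounds the effect of the factor on $\Phi$.

*Step 3: one cut.* Suppose that $r_0\le n/L$, and that the right end $s_0$ corresponds to a point $g$ with $|g-g_i|\le\beta_i$ for some $i\le K-2$.

Use the whole current interval as the window, and split it at the integer nearest to $n(1-g_{i+1}/L)$. After enlarging $n_0$, both blocks have at least $\gamma n$ observations, and the rounding changes $\Phi$ by at most $\beta_0/6$. By (6.7), this candidate has $\Phi\ge\Phi(g,g_{i+1},\infty)-\beta_0/3$.

Unless the winning candidate is short, (6.10) shows that it has $\Phi\ge\Phi(g,g_{i+1},\infty)-\beta_0$. By (6.6), its split is within $\beta_{i+1}$ of $g_{i+1}$.

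*Step 4: the recursion.* Follow the current intervals that contain $\tau_1$, which corresponds to $x_K$. Initially $r_0=0$ and $g=g_0$. By Step 3, each cut does one of two things:

- it advances the left end by less than $n/(KL)$; or
- it moves the right end from within $\beta_i$ of $g_i$ to within $\beta_{i+1}$ of $g_{i+1}$.

The hypotheses of Step 3 therefore hold before each of the first $K-1$ cuts in this chain. Cuts of the first kind lie before $n/L$, while $\tau_1\ge2n/L-1$. Cuts of the second kind are at least $n\rho^{K-1}/(2L)-1$ away from every change-point. For large $n_0$, both kinds are spurious.

In particular, the $\gamma n$-neighbourhood of $\tau_1$ stays inside the interval being followed. A cut can fall in this neighbourhood only after $K-1$ spurious cuts have been accepted. This proves (b).

For the population algorithm, the same argument applies with only the term $C\varepsilon$ in (6.9). Adjacent segments have different values of $\mu$, so all $\kappa_j$ are positive for small $\varepsilon$. By Theorem 1(a), the algorithm cuts at all $K$ change-points. It therefore makes at least $K-1$ other cuts, and by the same theorem it makes no more. This proves (a). ∎

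**Proof of Lemma 1.** Let $\pi_j=\theta_{j+1}-\theta_j$. By negative type, there are vectors $m_j$ with
$$\langle m_j,m_k\rangle=-\tfrac12\,\eta(\mathbf e_j-\pi,\ \mathbf e_k-\pi).$$
They satisfy $\sum_j\pi_jm_j=0$. With $M_j=\eta(\mathbf e_j,\pi)-\eta(\pi,\pi)$, we also have $\sum_j\pi_jM_j=0$ and
$$\eta_{jk}=\eta(\pi,\pi)+M_j+M_k-2\langle m_j,m_k\rangle .\tag{6.11}$$
Let $A$ and $B$ start at zero and have slopes $m_j$ and $M_j$ on the $j$-th segment. Both vanish at $1$.

The averages of these slopes to the left of $u$ are $m_p=A/u$ and $M_p=B/u$. To the right, they are $m_q=-A/(1-u)$ and $M_q=-B/(1-u)$. By (6.11),
$$\omega_1=M_q-M_p+2\langle m_p,m_p-m_q\rangle,\qquad \omega_2=M_p-M_q+2\langle m_q,m_q-m_p\rangle .$$
Substitution gives (4.1). Convexity follows because $(A,u)\mapsto\|A\|^2/u$ is jointly convex for $u>0$. ∎

**Proof of Theorem 3.** *Upper bound.* Let $N^\flat(x)=\inf_{y\ge x}N(y)$. This function is convex, positively homogeneous and nondecreasing, and $N^\flat\le N\le R(N)N^\flat$ on $\mathbb H$. By Lemma 1, $N^\flat(\Omega(u))$ is convex on each segment and tends to zero at $0$ and $1$.

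Let $h=\max_jS(\theta_j)$. Since $S=N(\Omega)/\lambda$, we have $N^\flat(\Omega)\le h\lambda$ at every change-point. If $\lambda$ is concave, the difference $N^\flat(\Omega)-h\lambda$ is convex on each segment and has nonpositive limits at its ends. It is therefore nonpositive everywhere, and $S\le R(N)h$.

*Realising a given pair $A,B$.* Take any real continuous piecewise affine functions $A,B$ that vanish at $0$ and $1$. Let their slopes be $m_j$ and $M_j$, and put $v_j=M_j-m_j^2$. Then $\eta^0_{jk}=M_j+M_k-2m_jm_k$, so (4.1) holds for $\omega^0$ with these $A$ and $B$. For the Gaussian distributions of Lemma A.1, $\omega/(c_d\varepsilon)\to\omega^0$ as $\varepsilon\to0$. By homogeneity and continuity of $N$, it suffices to construct $A$ and $B$.

*Lower bound in (a).* Take $x\le y$ in $\mathbb H\setminus\{0\}$ with $N(x)>N(y)$. If there is no such pair, there is nothing to prove. After an arbitrarily small perturbation of $y$, both coordinates of $y-x$ are positive. Move $x$ along the line through $x$ and $y$, away from $y$, until it reaches the boundary of $\mathbb H$. By convexity, $N(x)$ does not decrease. We can now write
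$$x=(c,-c),\qquad y-x=2b^2(1-u_0,\ u_0),\qquad b>0,\quad 0<u_0<1 .$$
Put $\theta_1=u_0-\delta$, $\theta_2=u_0+\delta$ and $k=u_0(1-u_0)$. Define $A$ and $B$ by linear interpolation from
$$A(\theta_1)=-kb,\qquad A(\theta_2)=kb,\qquad B(\theta_1)=B(\theta_2)=-kc .$$
Then $A(u_0)=0$, and (4.1) gives $\omega^0(0,u_0,1)=x$. As $\delta\to0$, it also gives $\omega^0(0,\theta_j,1)\to y$ for $j=1,2$. Since $w$ is continuous and positive, $S(u_0)/\max_jS(\theta_j)\to N(x)/N(y)$.

*Part (b).* We have $R(N)=1$ exactly when $N$ is nondecreasing on $\mathbb H$. It remains to show that concavity of $\lambda$ is necessary. If it fails, there are $\theta_1<u<\theta_2$ such that $\lambda(u)$ lies strictly below the chord of $\lambda$ over $[\theta_1,\theta_2]$. Take $A=0$ and $B(\theta_j)=\lambda(\theta_j)$. Then $S=N(-1,1)B/\lambda$, so $S(u)>S(\theta_1)=S(\theta_2)$. ∎

**Remark.** For $\varphi(x,y)=(x-y)^2$ on the line, the quadratic model is exact, with $m_j$ and $v_j$ the means and variances. Adding a common constant to the $v_j$ does not affect $\omega$. Every example in the last proof can thus be realised by uniform distributions. This proves the statement about the Fréchet scan in Section 4.

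**Proof of Theorem 4.** Let $\Theta=\{\theta_1,\dots,\theta_K\}$, and let $\Delta\in(0,1/2]$ be a lower bound for all segment lengths. Write $H(a,b)=\max_uJ_+(a,u,b)^{1/2}$. We use three facts.

1. $J_+(a,u,b)\le2\Gamma^2\min(u-a,\,b-u)$.
2. $J_+(a,u,b)^{1/2}\le\{1-\Delta\operatorname{dist}(u,\Theta)\}\,H(a,b)$.
3. If $(a,b)$ contains a change-point at least $\Delta/2$ from both ends, then $H(a,b)\ge c\kappa$, where $c>0$ depends only on $\Delta$.

Fact 1 follows from $\|\omega\|^2\le2\Gamma^2$.

For Fact 2, we may assume that the window contains a change-point. Rescale the window to $(0,1)$, which only increases distances, and let $\lambda(u)=\sqrt{u(1-u)}$. By Lemma 1, $\|\Omega^+\|$ is convex on each segment. Hence $J_+^{1/2}\le H\bar\lambda/\lambda$ there, where $\bar\lambda$ is the chord of $\lambda$ over the segment.

On an interior segment $[\theta,\theta']$, the bound $\lambda''\le-2$ gives
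$$\lambda(u)-\bar\lambda(u)\ge(u-\theta)(\theta'-u)\ge\tfrac12\Delta\operatorname{dist}(u,\Theta).$$
As $\lambda\le1/2$, Fact 2 follows on this segment. On the last segment $[\theta,1]$,
$$\frac{\bar\lambda(u)}{\lambda(u)}=\Big\{\frac{\theta(1-u)}{u(1-\theta)}\Big\}^{1/2}\le1-\frac{u-\theta}{2}.$$
The first segment is symmetric.

For Fact 3, rescale in the same way and put $H'=H(a,b)/\sqrt\Delta$. By (4.2), $\|\Omega\|\le H'$. From (4.1),
$$8\|A\|^2\le\Omega_1+\Omega_2,\qquad B=(1-u)\Omega_2-u\Omega_1 .$$
Thus $\|A\|^2\le H'$ and $|B|\le H'$. The two segments adjoining the change-point have length at least $\Delta/2$ within the window. Their slopes therefore satisfy $\|m_j\|\le4\sqrt{H'}/\Delta$ and $|M_j|\le4H'/\Delta$. By (6.11), $\kappa=O(H'/\Delta^2)$, which proves Fact 3.

(a) By Fact 2, every cut is at a change-point. By (4.2) and the first part of the proof of Theorem 1, the algorithm cannot stop on an interval containing a change-point.

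(b) Replace each $\theta_j$ by $\tau_j/n$. A fixed $\Delta$ still serves for all large $n$. By Lemma A.2, with probability at least $1-1/n$,
$$|\widehat J_+^{1/2}-J_+^{1/2}|\le C_0\kappa e_n$$
at all admissible triples, for some constant $C_0$. Put $C_1=4C_0/(c\Delta)$.

Suppose inductively that each end of the rescaled current interval is within $C_1e_n$ of $\Theta\cup\{0,1\}$. For large $n$, each change-point inside the interval is either within $C_1e_n$ of an end or at least $\Delta/2$ from both ends. Call it *undetected* in the second case.

If no change-point in the interval is undetected, Facts 1 and 2 give $H^2=O(\kappa^2e_n)$ on every window. Hence $\widehat J_+<\zeta_n$, and the search stops.

Otherwise, Fact 3 applies to the whole interval. On any window with $H\ge c\kappa/2$, the population maximiser is an admissible split, by Facts 1 and 2. So the largest value of $\widehat J_+^{1/2}$ is at least $c\kappa-C_0\kappa e_n$, and the cut is accepted. For large $n$, the winning triple $(a,u,b)$ satisfies
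$$H(a,b)\ge c\kappa/2,\qquad J_+(a,u,b)^{1/2}\ge H(a,b)-2C_0\kappa e_n .$$
Fact 2 now gives $\operatorname{dist}(u,\Theta)\le C_1e_n$. By Fact 1 and $\Gamma=O(\kappa)$, the point $u$ is bounded away from the ends of the current interval. The change-point near $u$ was therefore undetected.

Each cut preserves the induction hypothesis and removes exactly one undetected change-point. The algorithm thus makes exactly $K$ cuts, each within $C_1ne_n$ of a different $\tau_j$. ∎
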